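# Ranked Trust: Gold Tasks Incentivize a Crowd Unless Their Absence Is Common Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanisms that discipline a large crowd with a few gold tasks rely on workers being unable to tell which tasks can be checked. Often they can, for example because gold answers exist only for easy questions. We determine how far gold reaches in this case. Under two assumptions on the workers' observations, truthful effort can be made the only rational behavior on every task if and only if it is never common knowledge that the task has no gold answer. The required reward is of order $c/\varphi^*$, where $c$ is the cost of effort and $\varphi^*$ measures the weakest link in the workers' beliefs about one another. It does not grow with the length $L$ of the chain of beliefs leading back to gold. One mechanism attains this bound without knowing or observing what the workers perceive. It asks each worker for $O(\log L)$ extra bits, which is optimal among comparably robust mechanisms.

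## 1 Introduction

A requester who buys answers from a crowd can check them against gold answers or against the answers of peers. Gold gives strong incentives but is scarce. Peers are plentiful, but they can agree on a wrong answer as easily as on a right one. Goel and Faltings (2019) combine the two by making trust transitive: gold vouches for a few workers, who vouch for others, to an arbitrary depth. Their guarantee assumes *uniform strategies*, meaning that a worker treats all her tasks alike.

This assumption fails when gold is recognizable. Gold tasks can be identified from repeated use (Checco, Bates, and Demartini 2018). More seriously, the requester may be able to verify only a special kind of task, such as the easy ones. A worker facing a hard task is then certain that it will not be checked, and no prize attached to gold affects her directly. This is the situation in which peer mechanisms are proposed for overseeing AI systems (Qiu, Carroll, and Allen 2026).

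In this paper, we show that trust can still travel, along the workers' beliefs. A worker may be sure that a task has no gold answer, yet think that her peer may be unsure, or that her peer may think so of her, and so on. The **Ranked Trust Mechanism** turns any such chain into incentives, although the requester never sees the chain. Our main contributions are as follows:

- We characterize when truthful effort can be uniquely implemented with recognizable gold. We determine the least reward cap up to a factor depending only on the quality of the observations, and exactly for error-free workers and uniformly distributed answers.
- We attain this cap with a finite, single-task mechanism. It allows correlated errors and shared cheap signals, and it tolerates optimization errors that are inverse polynomial in the depth $L$.
- We prove that any mechanism with such a guarantee needs messages of $\Omega(\log L)$ bits.
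- We obtain the same characterization when proficiency matrices are unknown, as in the model of Goel and Faltings.

All proofs are in the supplementary material at the end.

## 2 Related Work

One category of work uses ground truth. The spot checking mechanisms of Gao, Wright, and Leyton-Brown (2016) and Zarkoob, Fu, and Leyton-Brown (2019) need every task to be checkable. De Alfaro et al. (2016) make all equilibria truthful with incentives that do not weaken with depth. Their requester builds the hierarchy, hides which tasks are shared, and tells each worker her level. In our setting the hierarchy is unknown to the requester and must be elicited.

A second category uses no ground truth (Dasgupta and Ghosh 2013; Kong 2020). Yu and Zhang (2026) handle cheap signals that the requester can also sample, and make truth-telling the best paid equilibrium. Without verification, workers who do not care about the truth always have a no-effort equilibrium (Pei and Strulovici 2021).

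We borrow several ideas from game theory. Contagion through higher-order beliefs is due to Rubinstein (1989) and Carlsson and van Damme (1993). Our $\varphi^*$ is a version of the belief potential of Morris, Rob, and Shin (1995), and Theorem 2 adapts the common $p$-belief argument of Monderer and Samet (1989). Winter (2004), Halac, Lipnowski, and Rappoport (2021), and Ichihashi, Li, and Zou (2026) implement effort uniquely through hierarchies that the principal knows or designs. Layering payments of different sizes follows Abreu and Matsushima (1992). Theorem 4 uses the score of Kong and Schoenebeck (2018), who proved that it has a truthful equilibrium.

A requester who saw every worker's information could obtain our reward bound by the classical contagion argument. What is new, to our knowledge, is that the bound can be attained without seeing or knowing any of it.

## 3 Model

A single task with answer space $[K]$, $K\ge2$, is given to workers $1,\dots,n$, $n\ge2$. Its **ground truth** is $G$. By paying a cost $c>0$, worker $i$ can privately learn her **observed answer** $X_i$. We treat the source of gold as agent $0$, the oracle, with $X_0=G$.

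**Definition 1 (Environment).** An environment is a joint distribution of $G,X_1,\dots,X_n$ and a *context* $\omega$ with finite support. The context determines whether the task is gold, and determines a *view* $V_i$ that worker $i$ sees for free. A *type* $v$ is a worker together with one of her possible views.

A view can contain the apparent difficulty of the task, leaked information, or the output of a language model. We assume throughout:

**(A1)** $X_i$ is independent of $\omega$ given $V_i$.

Thus solving the task gives no further information about its gold status or the others' views. A cheap signal seen by all workers may still be informative about $G$.

**Definition 2 (Mechanism).** Workers simultaneously send messages, each of which includes an answer. The requester learns $G$ only if the task is gold. A mechanism has *budget* $B$ if every reward lies in $[0,B]$. It is *blind* if rewards depend only on the messages and the gold answer, if any.

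**Definition 3 (Plan).** A plan of a type either shirks and sends one message, or works and sends a message for each possible value $x$ of $X_i$. It is *truthful* if it works and always answers $x$.

Utility is reward minus cost. A *conjecture* gives, for each context, a joint distribution of the other workers' plans, independent of $(G,X_1,\dots,X_n)$ given the context. A plan is an *$\varepsilon$-best response* if its expected utility is within $\varepsilon$ of the best, and each of its messages is within $\varepsilon$ of the best message given what the worker knows when sending it.

**Definition 4 (Rationalizability).** A family containing a nonempty set of plans for each type is *$\varepsilon$-justified* if each of its plans is an $\varepsilon$-best response to a conjecture that uses only the family's plans. A plan is *$\varepsilon$-rationalizable* if it belongs to such a family.

Every plan used in a Bayesian Nash equilibrium is $\varepsilon$-rationalizable for all $\varepsilon\ge0$.

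**Definition 5 (Depth and Reach).** For a set $S$ of types, let
$$r(v,S)=P(\text{the task is gold, or another worker's type is in }S\mid v).$$
For $\varphi\in(0,1]$, put $S_0=\emptyset$ and $S_d=\{v:r(v,S_{d-1})\ge\varphi\}$. The *$\varphi$-depth* of $v$ is the least $d$ with $v\in S_d$. The *reach* of the environment is
$$\varphi^*=\min_S\ \max_{v\notin S}\ r(v,S),$$
where $S$ ranges over proper subsets of the types.

The absence of gold is *common knowledge* at a context if that context lies in a set of non-gold contexts whose occurrence every worker can tell from her view.

**Proposition 1.** *All types have finite $\varphi$-depth if and only if $\varphi\le\varphi^*$. Moreover, $\varphi^*>0$ if and only if the absence of gold is common knowledge at no context.*

## 4 Testing Workers with Bets

Our building block is a test that works when the peer is already known to be honest.

**Definition 6 (Bets).** Functions $b_{ij}:[K]^2\to\mathbb R$, with values in a common interval of length one, are *bets with margin* $\delta>0$ if
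$$
\begin{aligned}
E[b_{ij}(x,X_j)\mid\omega,X_i=x]&\ge\delta,\\
E[b_{ij}(y,X_j)\mid\omega,X_i=x]&\le-\delta\quad\text{for } y\ne x,\\
E[b_{ij}(y,X_j)\mid\omega]&\le-\delta\quad\text{for all } y,
\end{aligned}
$$
for every context $\omega$, worker $i$, agent $j\ne i$ and possible $x$.

Against an honest peer, honest work wins, while lying and guessing lose. Until Section 6.1 we assume:

**(A2)** The requester knows bets with margin $\delta$.

**Lemma 1.** *Bets are available in each of the following cases.*

*(i) For some known $t\ge1/2$, we always have $P(X_j=x\mid\omega,X_i=x)\ge t+\delta$ and $P(X_j=y\mid\omega)\le t-\delta$.*

*(ii) $G$ has a known, fully mixed prior and is independent of $\omega$. Given $(G,\omega)$, the observations are independent, with known invertible proficiency matrices $A_i[g,x]=P(X_i=x\mid G=g,\omega)$.*

Case (i) requires neither independent errors nor knowledge of the prior or the individual accuracies.

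## 5 The Ranked Trust Mechanism

The requester chooses a target reach $\varphi$, a depth bound $L$ and a slack $\eta\in(0,1]$. She sets
$$W=\Big\lceil\frac{48n(L+1)}{\eta\delta\varphi}\Big\rceil,\qquad N=3W(L+1),\qquad f_\ell=\varphi\Big(\frac34-\frac{\ell}{4N}\Big),$$
$$\alpha=\frac{\eta\varphi}{64N^2},\qquad \beta=\frac{(1+\eta/2)c}{2\delta\varphi}.$$

---

**Mechanism 1: The Ranked Trust Mechanism**

1. Worker $i$ submits an *answer* $a_i\in[K]$, a *pledge* $y_i\in[K]\cup\{\bot\}$ and a *rank* $k_i\in\{1,\dots,N\}$. She is said to pledge if $y_i\ne\bot$. On a gold task, the oracle pledges $G$ with rank $-\infty$. Otherwise it does not pledge.

2. To evaluate worker $i$, for each integer $h$ let $J(h)$ be the smallest $j\ne i$ who pledges with rank at most $h$, if there is one.

3. For each level $\ell$, average over a window of lower ranks:
$$m(\ell)=\frac1W\sum_{h=\ell-3W+1}^{\ell-2W}\mathbf 1[J(h)\text{ exists}],\qquad u(\ell,y)=\frac1W\sum_{h=\ell-3W+1}^{\ell-2W}b_{iJ(h)}(y,y_{J(h)}).$$
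A bet counts as zero if $J(h)$ does not exist or $y=\bot$.

4. Compute
$$R_i=u(N,a_i)+\frac{\eta}{8N}\sum_{\ell=k_i}^{N-1}\big(m(\ell)-f_\ell\big)+\alpha\,u(k_i,y_i).$$
Pay $\beta(R_i-R_{\min})$, where $R_{\min}$ is the least possible value of $R_i$.

---

The first term pays for effort. The second makes a worker rank herself just high enough to expect some pledges below her. The third tests her pledge only against those lower pledges. Consequently, the lowest-ranked dishonest pledge would be tested only against honest ones, and would lose. Since the first term does not depend on her own rank, she cannot profit from distorting the rank to collect it.

There is a second danger. A worker could pledge honestly but claim a low rank only after one particular observation. Low-ranked pledges would then be predictable, and a shirker could pass the test by guessing. The declining fee $f_\ell$ keeps a worker's ranks after different observations close together. The window makes the remaining discrepancy harmless.

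## 6 Analysis

**Theorem 1.** *The Ranked Trust Mechanism is blind and has budget $(1+\eta)c/(2\delta\varphi)$. Let $\varepsilon=c\alpha/32$. In every environment satisfying (A1) and (A2):*

*(i) every $\varepsilon$-rationalizable plan of a type of $\varphi$-depth at most $L$ is truthful;*

*(ii) in every $\varepsilon$-rationalizable plan of any type, a pledge of rank at most $N-2$ is made only after working, and equals the observed answer.*

The budget does not depend on $L$, $n$, the number of types, or the probability of gold. Types beyond the mechanism's reach cannot corrupt the others. With the other parameters fixed, $N=O(L^2)$ and $\varepsilon=\Omega(L^{-4})$.

For the converse, consider the joint law, given $\omega$, of $X_i$ and the tuple of the other workers' observations, including $G$ if the task is gold. Let $D\le1$ be the largest total variation distance, over $i$ and $\omega$, between this law and the product of its two marginals.

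**Theorem 2.** *Suppose $r(v,S)\le\varphi$ for all $v\notin S$. Take any mechanism with budget $B$, compact metric message spaces and continuous rewards. It may be tailored to the environment and may observe $\omega$. If $BD\varphi\le c$, it has an equilibrium in which all types outside $S$ shirk.*

Let $B^*$ be the infimum of the budgets with which such a mechanism makes every type truthful in every equilibrium.

**Corollary 1.** *Under (A1) and (A2), $B^*$ is finite if and only if the absence of gold is never common knowledge. In that case*
$$\frac{c}{D\varphi^*}\le B^*\le\frac{c}{2\delta\varphi^*}.$$
*If $X_i=G$ for all $i$, and $G$ is uniform and independent of $\omega$, then*
$$B^*=\frac{K}{K-1}\cdot\frac{c}{\varphi^*}.$$

The upper bound is approached by a blind mechanism. In the error-free case, observing all the views is therefore worth nothing to the requester in terms of budget. She does need longer messages.

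**Theorem 3.** *Consider environments with $K=n=2$ and $X_1=X_2=G$, where $G$ is uniform and independent of $\omega$. Take a blind mechanism with budget $B$ and at most $M$ messages per worker. Let $0<\varepsilon\le B$ and $q=\lceil\log_2(2B/\varepsilon)\rceil$. If*
$$L\ge4(M^2+M)(q+1)+5,$$
*there is such an environment in which every type has $\frac13$-depth at most $L$ and some $\varepsilon$-rationalizable plan is not truthful.*

For $\varepsilon/B$ inverse polynomial in $L$, messages must thus have $\Omega(\log L)$ bits, matching Theorem 1. In particular, asking only for answers is not enough.

**Limitations.** The guarantee is rationalizability rather than dominance. This is unavoidable: a type who is sure that there is no gold gains nothing from work when all her peers shirk. For the same reason, a reward that is independent of her peers' strategies, as the fairness notion of Goel and Faltings requires, cannot make her work. Our budgets are caps on the reward for one task. We do not study pooling rewards across tasks or sending workers additional information. The tolerance $\varepsilon$, although polynomial, is numerically small.

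### 6.1 Unknown Proficiencies

We now replace (A2) by the observation model of Dawid and Skene (1979), which Goel and Faltings also use. The truth has a known, fully mixed prior $\pi$ and is independent of $\omega$. Given $(G,\omega)$, the observations are independent. Each worker's proficiency matrix may depend on her view. The requester knows only a number $\theta\in(0,1)$ that bounds all entries and singular values of these matrices from below.

**Theorem 4.** *There is a constant $C(\theta,\pi)$ with the following property. For all $n,\varphi,L$, there is a blind mechanism with continuous rewards and budget $Cc/\varphi$ such that, in every such environment, every $0$-rationalizable plan of a type of $\varphi$-depth at most $L$ works and reports its exact posterior about $G$. A message consists of $2K-1$ bounded real numbers.*

Together with Theorem 2, this shows that the least budget is again $\Theta(c/\varphi^*)$. Under the condition $A_i[g,g]>A_i[g',g]$ of Goel and Faltings, the observed answer is the $g$ that maximizes the ratio of posterior to prior. Unlike Theorem 1, this result assumes exact optimization, and the messages involve numbers exponentially small in $L$.

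## 7 A Worked Example

Two error-free workers answer a binary question with a uniform answer. Its difficulty $z$ is independent of the answer and uniform on $\{1,\dots,Z\}$, where $Z\ge10$. Gold exists only for $z\le3$. Each worker sees $z$ plus independent noise, uniform on $\{-1,0,1\}$.

A worker who sees at most $2$ is sure of gold. Any other worker gives probability at least $1/3$ to her peer seeing less than she does. So all $\frac13$-depths are at most $Z$. Taking $S$ to be the views up to $4$ shows that $\varphi^*=1/3$.

Paying only on gold tasks gives no incentive to anyone who sees $5$ or more. The usual hybrid pays $B$ for matching gold when it exists, and for matching the peer otherwise. It fails at every budget:

- If $B\le6c$, Theorem 2 gives an equilibrium in which all views above $4$ shirk.
- If $B>6c$, it is an equilibrium for everyone to work, with views up to $6$ reporting the truth and higher views reporting its opposite. Each type then matches with probability at least $2/3$, against $1/2$ for guessing.

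Ranked Trust makes every type truthful with any budget above $6c$, however large $Z$ is. If every task were gold, the threshold would be $2c$. If instead both workers saw $z$ exactly, no budget would suffice.

## 8 Conclusions

In our model, gold tasks need not be hidden for trust to be transitive. The only obstacle is common knowledge that a task cannot be checked. The required reward is set by the weakest link in the workers' beliefs, while the depth of the chain determines the length of the messages. Whether the tolerance of Theorem 1 can be combined with the unknown proficiencies of Theorem 4 is left open.

## Supplementary Material

### A. Proofs of Proposition 1 and Lemma 1

**Proposition 1.** Let $S$ be the set of types of finite depth. Every $v\notin S$ has $r(v,S)<\varphi$, so $\varphi^*<\varphi$ if $S$ is proper. Conversely, let $\varphi^*<\varphi$ and let $S$ attain the minimum defining $\varphi^*$. By induction, $S_d\subseteq S$ for all $d$.

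Suppose $\varphi^*=0$, with minimizer $S$. Whenever one worker's type is outside $S$, all workers' types are outside $S$ and the task is not gold. Every worker can tell this event from her view. Conversely, given such a nonempty event, let $S$ consist of the types that do not occur in it. Then $r(v,S)=0$ for all $v\notin S$. ∎

**Lemma 1.** (i) Take $b_{ij}(y,z)=\mathbf 1[y=z]-t$. A lie matches with probability at most $1-t-\delta\le t-\delta$. The other two conditions are assumed.

(ii) Let $p=\min_xP(X_i=x)$, which is positive because $A_i$ has no zero column. The matrix $P(X_j=z\mid X_i=x)$ is a row rescaling of $A_i^\top\mathrm{diag}(\pi)A_j$, where $\pi$ is the prior and $A_0=I$. It is therefore invertible. So we can solve for $b_{ij}$ such that $E[b_{ij}(y,X_j)\mid X_i=x]$ is $1$ for $y=x$ and $-2/p$ otherwise. A guess then earns at most $1-p\cdot2/p=-1$. Finally, rescale all the bets into $[-\frac12,\frac12]$. ∎

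### B. Proof of Theorem 1

The interval containing the values of the bets contains $[-\delta,\delta]$, so $2\delta\le1$. The three terms of $R_i$ range over intervals of lengths at most $1$, $\eta/8$ and $\alpha\le\eta/8$. The budget bound follows from $(1+\eta/2)(1+\eta/4)\le1+\eta$.

Put $\Delta^*=6(L+1)$. We will use
$$n\Delta^*/W\le\eta\delta\varphi/8,\qquad\Delta^*\le W,\qquad1/W\le\varphi/4,\qquad\beta\delta\varphi\ge c/2,\qquad\beta\ge c.$$

Fix an $\varepsilon$-justified family. Each plan under analysis belongs to it, and expectations are taken under the conjecture justifying that plan. Write $I$ for the information with which a message is sent: $v$ after shirking, or $(v,x)$ after working.

Let $M_I(\ell)=E[m(\ell)\mid I]$. This is nondecreasing in $\ell$, with increments at most $1/W$. Let $\kappa_I$ be the least $\ell\in\{1,\dots,N-1\}$ with $M_I(\ell)\ge f_\ell$, or $N$ if there is none.

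**Step 1: the rank sent at $I$ is within one of $\kappa_I$.**

The sequence $M_I(\ell)-f_\ell$ increases by at least $\varphi/(4N)$ at each step. On $\{1,\dots,N-1\}$ it is negative before $\kappa_I$ and nonnegative from $\kappa_I$ on. So if $|k-\kappa_I|\ge2$, changing $k$ to $\kappa_I$ raises the expected second term of $R_i$ by at least
$$\frac{\eta}{8N}\cdot\frac{\varphi}{4N}=2\alpha.$$
The third term falls by at most $\alpha$. The net gain is at least $\beta\alpha>\varepsilon$, a contradiction.

**Step 2: comparison with ranks that ignore the observations.**

Call a plan *$(H,\Delta)$-clean* if the following holds: if any of its messages pledges with rank at most $H$, then the plan works, pledges $x$ after every $x$, and uses ranks that differ by at most $\Delta$.

In Steps 2 and 3, suppose all plans in the family are $(H,\Delta)$-clean, with $\Delta\le\Delta^*$.

Fix $\omega$ and the peers' plans. Call a peer *active* if her plan sometimes pledges with rank at most $H$. The oracle is active on gold tasks. Define $J^\circ,m^\circ,u^\circ$ as in the mechanism, but ignoring inactive agents and giving each active peer the lowest rank in her plan. Then $J^\circ$ and $m^\circ$ depend only on $\omega$ and the plans, and every active $j$ pledges $X_j$.

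A level $\ell\le H+2W$ uses only thresholds $h\le H$, at which inactive agents are never selected. An active peer's actual rank exceeds her lowest rank by at most $\Delta$. So $J(h)\ne J^\circ(h)$ for at most $n\Delta$ such thresholds. For $\ell\le H+2W$ we obtain
$$m^\circ(\ell-\Delta)\le m(\ell)\le m^\circ(\ell),\qquad|u(\ell,y)-u^\circ(\ell,y)|\le\eta\delta\varphi/8.\tag{1}$$

By (A1), the context and the plans are jointly independent of $X_i$ given $v$. Hence $M^\circ(\ell)=E[m^\circ(\ell)\mid I]$ is the same for $I=v$ and for every $I=(v,x)$. Conditioning on the context and the plans, and applying Definition 6, gives for $y\in[K]$
$$E[u^\circ(\ell,y)\mid I]\ \begin{cases}\ge\delta M^\circ(\ell)&\text{if }I=(v,y),\\ \le-\delta M^\circ(\ell)&\text{otherwise.}\end{cases}\tag{2}$$

**Step 3: a message of rank $k\le\min(H+2W,N-2)$ has pledge $x$ if $I=(v,x)$, and $\bot$ if $I=v$.**

Step 1 gives $\kappa_I\le N-1$ and $k\ge\kappa_I-1$. Therefore
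$$M^\circ(k)\ge M_I(k)\ge f_{\kappa_I}-1/W\ge\varphi/4.$$
By (1) and (2), pledging an observed answer gives $E[u(k,y)\mid I]\ge\delta\varphi/8$. Any other pledge gives at most $-\delta\varphi/8$, and $\bot$ gives zero. The stated choice thus beats all others by at least $\beta\alpha\delta\varphi/8\ge c\alpha/16>\varepsilon$.

**Step 4: all plans are $(sW,2s)$-clean for $s=0,\dots,3L+1$.**

The case $s=0$ holds because workers' ranks are positive. Assume the claim for $s-1$, and put $H=(s-1)W$ and $\Delta=2s-2$. Take a plan that pledges with rank at most $sW$ at some $I$.

By Step 1, $\kappa_I\le sW+1<N$. By (1), $M^\circ(\kappa_I)\ge f_{\kappa_I}$. So the least $\kappa^\circ\ge1$ with $M^\circ(\kappa^\circ)\ge f_{\kappa^\circ}$ is at most $sW+1$. In particular,
$$\kappa^\circ+\Delta+1\le(s+1)W=H+2W\le N-W,$$
and (1) applies to all the levels used below.

Let $I'$ be any information at which the plan sends a message. For $1\le\ell<\kappa^\circ$ we have $M_{I'}(\ell)\le M^\circ(\ell)<f_\ell$. Also,
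$$M_{I'}(\kappa^\circ+\Delta)\ge M^\circ(\kappa^\circ)\ge f_{\kappa^\circ}\ge f_{\kappa^\circ+\Delta}.$$
Hence $\kappa^\circ\le\kappa_{I'}\le\kappa^\circ+\Delta$. By Step 1, all ranks of the plan lie in $[\kappa^\circ-1,\kappa^\circ+\Delta+1]$, so they differ by at most $2s$.

Step 3 now applies to all of the plan's messages. Since the plan pledges, it must work, and it pledges $x$ after every $x$. This completes the induction.

Taking $s=3L+1$ gives $H=N-2W$. So (1) and (2) hold at all levels up to $N$, and Step 3 proves part (ii).

**Step 5: for $d\le L$, every plan of a type in $S_d$ is truthful and always pledges with rank at most $3Wd$.**

The claim is vacuous for $d=0$. Assume it for $d-1$, and let $v\in S_d$. With probability at least $\varphi$, the task is gold or some peer's type is in $S_{d-1}$. By (A1) this also holds given $x$. On that event, someone pledges with rank at most $3W(d-1)$, so $m(3Wd-1)=1$.

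It follows that $\kappa_I\le3Wd-1$ and $M^\circ(N)\ge\varphi$. By Step 1, all of the plan's ranks are at most $3Wd\le N-2$.

Suppose the plan shirks and sends $(a,y,k)$. Working and sending $(X_i,y,k)$ changes only the first term of $R_i$. By (1) and (2), the expected reward rises by at least
$$2\beta\delta\varphi(1-\eta/8)=c(1+\eta/2)(1-\eta/8)\ge c(1+\eta/4)>c+\varepsilon.$$
So the plan works. After observing $x$, the same bound applies to the gain from answering $x$ instead of any other answer. So the plan is truthful. By Step 3 it always pledges. This proves part (i). ∎

### C. Proofs of Theorem 2 and Corollary 1

A game with finitely many players, compact metric strategy spaces and continuous payoffs has a mixed equilibrium (Glicksberg 1952). Treat types as players, restrict those outside $S$ to shirking, and take an equilibrium. We show that no restricted type $v$ gains by working.

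Given a working plan, $v$ can instead shirk, draw a private $X'$ from the law of $X_i$ given $v$, and send the message prescribed for $X'$. By (A1), $X'$ and $X_i$ have the same law given $\omega$.

If the task is not gold and all peers are outside $S$, the peers shirk, and both options yield the same expected reward. In any other context, the expected rewards differ by at most $BD$. Those contexts have probability at most $\varphi$ given $v$. So working gains at most $BD\varphi\le c$. This proves Theorem 2.

For the corollary, apply Theorem 2 to a set $S$ attaining $\varphi^*$. This gives the lower bound, and gives $B^*=\infty$ if $\varphi^*=0$. If $\varphi^*>0$, apply Theorem 1 with $\varphi=\varphi^*$, with $L$ the largest depth, and with $\eta$ arbitrarily small. Proposition 1 gives the statement about common knowledge.

In the error-free case, $D=1-1/K$. Lemma 1(i) with $t=(1+1/K)/2$ gives $2\delta=1-1/K$, so the bounds coincide. ∎

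### D. Proof of Theorem 3

We build an environment containing a lying oracle, and then remove that oracle without changing behavior. Each worker has at most $P=M^2+M$ plans. Let $T=2P(q+1)+2$, so that $2T+1\le L$.

**An auxiliary game.** The types are $z=-T,\dots,T$, with even types belonging to worker 1 and odd types to worker 2. The contexts are the edges $\{z,z+1\}$, with probabilities proportional to the weights $2^{-\min(|z|,|z+1|)}$. Each worker sees her own endpoint. The leftmost edge is gold. On the rightmost edge, the mechanism is given $1-G$ as the gold answer. No other edge is gold.

Take an equilibrium $(\sigma_z)$. Reflecting $z\mapsto-z$ while replacing $G$ by $1-G$ is a symmetry of this game. It turns a truthful plan of type $0$ into a non-truthful one. So we may assume that $\sigma_0$ uses a non-truthful plan.

**A repetition.** Let $H_z$ be the set of plans used by types $1,\dots,z$, regarding plans of different workers as distinct. These sets are nested and have between $1$ and $2P$ elements. Among the indices $1+s(q+1)$ for $s=0,\dots,2P$, two consecutive ones therefore give equal sets. Thus $H_{w+1}=H_{w-q}$ for some $w$ with $q+1\le w\le T-2$. Every plan $\psi$ used by type $w+1$ is also used by some type $z(\psi)\in[1,w-q]$ of the same worker.

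**The environment.** Delete all types above $w$, together with their edges. This removes the lying oracle. For each $\psi$ used by type $w+1$, add a non-gold context joining $w$ to $z(\psi)$, with weight $2^{-w}\sigma_{w+1}(\psi)$.

Type $-T$ is sure of gold. Every other type $z\le0$ gives probability at least $1/3$ to $z-1$. A type $z\ge1$ has weight $2\cdot2^{-z}$ on its original edge to $z-1$, and total weight at most $4\cdot2^{-z}$. So all $\frac13$-depths are at most $2T+1$.

**The old plans remain justified.** On the surviving edges, keep the equilibrium conjectures. On the new context for $\psi$, let type $w$ conjecture the plan $\psi$, and let type $z(\psi)$ conjecture $\sigma_w$.

Because the mechanism is blind, type $w$ faces exactly its old decision problem. For any other type, the new contexts have probability at most $2^{-q}$, also conditionally on $G$. Every expected reward therefore changes by at most $2^{-q}B\le\varepsilon/2$. The supports of the surviving $\sigma_z$ thus form an $\varepsilon$-justified family, and it contains a non-truthful plan. ∎

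### E. Proof of Theorem 4

Norms are Euclidean. Let $\mathcal P$ be the set of distributions $p$ on $[K]$ with $p(g)\ge\theta\pi(g)$ for all $g$. It contains $\pi$ and every posterior $h_i(x)=P(G=\cdot\mid V_i,X_i=x)$. For the oracle, $A_0=I$ and $h_0(g)$ is the point mass at $g$. Write $p^*$ for a worker's belief about $G$ when she sends a message: $\pi$ after shirking, and $h_i(x)$ after observing $x$.

**The score.** For $p\in\mathcal P$ and any distribution $q$, let
$$Q(p,q)=\log\sum_g\frac{p(g)q(g)}{\pi(g)}.$$
This is the score of Kong and Schoenebeck (2018). The sum lies in $[\theta,1/\pi_{\min}]$. So $Q$ is bounded, and some $C_1(\theta,\pi)$ bounds both $\|\nabla_pQ\|$ and the Lipschitz constant of $\nabla_pQ$ in $q$. Also, $Q(\pi,q)=0$.

We have $Q(p,h_j(z))=\log\frac{(pA_j)(z)}{(\pi A_j)(z)}$. Given $\omega$ and the worker's information $I$, the law of $X_j$ is $p^*A_j$. By Pinsker's inequality,
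$$E\big[Q(p^*,h_j(X_j))-Q(p,h_j(X_j))\mid\omega,I\big]=\mathrm{KL}(p^*A_j\,\|\,pA_j)\ge\tfrac{\theta^2}{2}\|p-p^*\|^2.\tag{3}$$

Every worker's posterior is at distance at least $\rho=\theta\pi_{\min}/2$ from $\pi$. Indeed, with $t=(\pi A_i)(x)\le1$,
$$h_i(x)-\pi=t^{-1}\mathrm{diag}(\pi)A_i(e_x-t\mathbf 1),\qquad\|e_x-t\mathbf 1\|\ge1/\sqrt2.$$

**The mechanism.** Worker $i$ sends $(a_i,p_i,s_i)\in\mathcal P\times\mathcal P\times[0,1]$, where $a_i$ is her reported posterior. Her weight is
$$w_i=s_i\min\{1,\|p_i-\pi\|/\rho\}.$$
On a gold task, the oracle has $w_0=1$ and $p_0=h_0(G)$. Otherwise $w_0=0$. Put
$$\lambda=\frac{\rho}{2+8C_1/\theta^2},\qquad\tau=(\lambda\varphi/n)^L.$$
With all sums taken over the $n$ agents $j\ne i$, let
$$R_i=\frac{\sum_jw_jQ(a_i,p_j)}{\max\{\tau,\sum_jw_j\}}+\frac1n\sum_jw_jQ(p_i,p_j)-\Big(s_i-\frac\lambda n\sum_jw_j\Big)^2.$$
Pay $4cR_i/(\theta^2\rho^2\varphi)$, shifted by a constant to be nonnegative. The reward is continuous. Its range is at most $C(\theta,\pi)c/\varphi$.

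**Errors contract.** Define the *defect* of a plan as
$$\min_{\bar s\in[0,1]}\ \max_I\ \big(|s(I)-\bar s|+\bar s\,\|p(I)-p^*(I)\|\big),$$
where $I$ ranges over the information at which the plan sends messages. Fix a $0$-justified family, and let $\zeta\le1$ be the supremum of its defects. We show that $\zeta\le\zeta/2$.

Take a plan in the family and its conjecture. For each peer's plan, let $\bar s_j$ be the least minimizer above. Set $(w_j^\circ,p_j^\circ)=(\bar s_j,h_j(X_j))$ if that plan works, and $(0,\pi)$ if it shirks. Leave the oracle unchanged. The function $\min\{1,\|p-\pi\|/\rho\}$ is $1/\rho$-Lipschitz, equals $1$ at posteriors, and equals $0$ at $\pi$. Hence
$$|w_j-w_j^\circ|\le\zeta/\rho,\qquad w_j^\circ\|p_j-p_j^\circ\|\le\zeta.\tag{4}$$

The weights $w_j^\circ$ depend only on the context and the plans. So $\mu=E[\frac1n\sum_jw_j^\circ\mid I]$ does not depend on $I$. The third term of $R_i$ forces $s_i=\lambda E[\frac1n\sum_jw_j\mid I]$, and thus $|s_i-\lambda\mu|\le\lambda\zeta/\rho$.

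Let $F(p)$ be the expected second term of $R_i$ given $I$. Let $F^\circ(p)$ be the same expression with $w_j^\circ$ and $p_j^\circ$. By (4), $F-F^\circ$ is $(2C_1\zeta/\rho)$-Lipschitz on $\mathcal P$. Since $F(p_i)\ge F(p^*)$, inequality (3) gives
$$\tfrac{\theta^2}{2}\mu\|p_i-p^*\|^2\le F^\circ(p^*)-F^\circ(p_i)\le\frac{2C_1\zeta}{\rho}\|p_i-p^*\|.$$
Taking $\bar s=\lambda\mu$, the plan's defect is at most $\lambda\zeta(1+4C_1/\theta^2)/\rho=\zeta/2$.

Hence $\zeta=0$. All weights therefore depend only on the context and the plans, and every agent with positive weight has $p_j=h_j(X_j)$.

**Effort spreads.** We show by induction on $d\le L$ that types in $S_d$ work, report $a_i=h_i(X_i)$, and have weight at least $(\lambda\varphi/n)^d$.

For such a type, the induction hypothesis gives $\sum_jw_j\ge(\lambda\varphi/n)^{d-1}\ge\tau$ with probability at least $\varphi$. So the normalized weights in the first term of $R_i$ have expected sum at least $\varphi$. By (3), the expectation of that term is uniquely maximized at $a_i=p^*$. The maximum is zero after shirking, and at least $\varphi\theta^2\rho^2/2$ after any observation.

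Working and reporting the posterior, while keeping $(p_i,s_i)$ unchanged, thus gains at least $2c$ in reward over shirking. So the type works and reports its posterior. Finally, $s_i\ge(\lambda\varphi/n)^d>0$, and zero defect gives $p_i=h_i(X_i)$ and $w_i=s_i$. ∎
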